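\documentclass[onecolumn,secnumarabic,amssymb,nobibnotes,aps,prx]{revtex4-2}

\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{var}
\newcommand{\trel}{t_{\textup{rel}}}

\begin{document}

\title{A universal spectral gap for ground-state sampling \\ in variational Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational Monte Carlo (VMC) uses Markov chains to sample the square of a wavefunction $\psi$.
However, general guarantees for these chains depend on the energy gap of the Hamiltonian, which closes in many benchmark problems.
In this work, we remove that dependence for the XXZ model with $|\Delta| \leq 1$ and for the ferromagnetic transverse-field Ising model, written in the basis of the field.
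The graph, coupling strengths, and fields are arbitrary.
First, we prove that the chain which flips each pair of spins at the rate $\psi(\text{new})/\psi(\text{old})$ has spectral gap at least $2$, both at the ground state and along the imaginary-time path leading to it.
Second, we show that the gap is exactly $2$ for every connected, balanced bipartite Heisenberg antiferromagnet, whatever its size or geometry.
Finally, for $n$ spins, we obtain relaxation times $\mathcal{O}(n^3)$ for the Metropolis sampler and $\mathcal{O}(n^2)$ for a heat-bath sampler.
The second order is optimal, and for every $\Delta > 1$ all three chains can be exponentially slow.
\end{abstract}

\maketitle

\section{Introduction}

Every quantity computed in variational Monte Carlo (VMC, \cite{becca,carleo}) is an average over the density $\rho \propto |\psi|^2$ of a many-body wavefunction.
These averages are usually estimated by Markov chain Monte Carlo (MCMC), so their accuracy depends on how quickly the chain relaxes.
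Convergence analyses of VMC typically assume exact samples or a well-mixing chain \cite{abrahamsen,li}.

Webber and Lindsey \cite{webber} showed that the assumption matters even for the transverse-field Ising (TFI) and XXZ models.
In their XXZ experiments at $\Delta = 1$ and $\Delta = 1.5$, metastable samplers produced large energy spikes, which they mitigated by also sampling the tempered densities $\rho^s$ for $0 \leq s \leq 1$.
They could certify fast mixing only at $h = \infty$ and $\Delta = -1$, where $\rho$ is uniform, and they pointed out the lack of a guarantee at realistic parameters.
This leaves a basic question: can these ground states be sampled efficiently by flipping a few spins at a time?

Later work has given partial answers.
Bravyi, Gosset, and Liu \cite{bgl} and Bravyi, Carleo, Gosset, and Liu \cite{bcgl} bounded the relaxation times of ground-state samplers in terms of the inverse energy gap.
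That gap can be arbitrarily small for the models considered here.
Lee-Yang methods have recently produced an energy gap proportional to an added symmetry-breaking field \cite{rayudu,bglw}, but the benchmark models have no such field.
The ferromagnetic TFI and XY models can also be simulated in polynomial time by path-integral methods \cite{bravyigosset}, which sample a larger space than VMC does.

Our goal is to answer the question without reference to the energy gap or the lattice.
We show that a natural two-spin sampler has spectral gap at least $2$ for every XXZ ground state with $|\Delta| \leq 1$, and for all of its tempered densities.
The same bound holds for every ferromagnetic TFI ground state in the basis that diagonalizes the field.
For the Heisenberg antiferromagnet we determine the gap exactly.
It equals $2$ on even rings, even square and cubic tori, and all other connected, balanced bipartite graphs, although the ground state itself is unknown on most of them.

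The main tool is a variance inequality with no dependence on the number of spins.
For the XXZ model, it comes from the stability of the polynomial whose coefficients are the amplitudes.
The theory of stable and log-concave polynomials gives fast mixing for densities proportional to $\psi^p$ with $p \leq 1$ \cite{aor,alov}, whereas VMC requires $p = 2$.
Products of two such weights also arise when counting the common bases of two matroids, a problem recently solved in polynomial time by OpenAI \cite{openai} and by Chen and Liu \cite{chenliu}.
From that line of work and from \cite{jsv}, we borrow the idea of doubling the sites and controlling configurations with defects through the signature of a quadratic form.
We then sum by parts in the manner of the discrete Bochner method \cite{boudou}; curvature arguments also appear in \cite{chenliu}.
For the TFI model, we build on the cycle-unwinding method of Jerrum and Sinclair \cite{js} in McQuillan's formulation \cite{mcquillan}.
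To our knowledge, the variance inequality, the universal gap, and its exact value for antiferromagnets are new.

Section \ref{sec:overview} introduces the samplers and states the main result, Section \ref{sec:analysis} derives the relaxation times, Section \ref{sec:sharp} treats sharpness and the implications for VMC, and Section \ref{sec:conclusion} lists open problems.
The longer proofs are in Appendix \ref{sec:proofs}.

We consider $n \geq 2$ spins with configurations $\sigma \in \{-1,1\}^n$ and Pauli operators $X_i, Y_i, Z_i$, where $Z_i$ is diagonal.
Flipping spin $i$, spins $i$ and $l$, or all spins in a set $D$ gives $\sigma^i$, $\sigma^{il}$, or $\sigma^D$.
A sum over $i \neq l$ runs over ordered pairs.
The samplers depend only on $|\psi|$, so we take $\psi \geq 0$ and normalize it to make $\rho = \psi^2$ a probability density.

\section{Overview of models and samplers}\label{sec:overview}

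For arbitrary couplings $J_{ij} \geq 0$ and fields $h_i \in \mathbb{R}$, we consider
\begin{align}
\mathcal{H}_{\textup{XXZ}} &= \sum_{i<j} J_{ij} \left(\Delta_{ij} Z_i Z_j - X_i X_j - Y_i Y_j\right) - \sum_i h_i Z_i, \label{eq:xxz} \\
\mathcal{H}_{\textup{TFI}} &= -\sum_{i<j} J_{ij} X_i X_j - \sum_i h_i Z_i. \label{eq:tfi}
\end{align}
The first operator conserves the number $k$ of up spins, and the second conserves its parity.
We fix a value of the conserved quantity, with $0 < k < n$ in the XXZ case, and call the resulting set of configurations the \emph{sector}.
On a bipartite lattice, reversing the spins of one sublattice turns the XXZ model of \cite{webber} into \eqref{eq:xxz} with $k = n/2$.
Exchanging the $x$ and $z$ axes turns the TFI model of \cite{webber} into \eqref{eq:tfi}.

Let $\mathbf{1}$ be the indicator function of the sector, and define
\begin{equation}
\psi_\beta \propto e^{-\beta \mathcal{H}} \mathbf{1}, \qquad 0 \leq \beta \leq \infty.
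\end{equation}
This is the path followed by natural gradient flow with an unrestricted ansatz and a uniform initial state.
By the Perron-Frobenius theorem, the limit $\psi_\infty$ is a ground state of the sector, and it is unique when the interaction graph is connected.
We write $\lambda_0$ for its energy.

We analyze three samplers, each reversible with respect to $\rho$.

\begin{algorithm}[Square-root sampler]
In continuous time, jump from $\sigma$ to $\sigma^{il}$ at the rate $\psi(\sigma^{il})/\psi(\sigma)$, for each pair $i<l$.
\end{algorithm}

\begin{algorithm}[Heat-bath sampler]
Flip a uniformly random spin to obtain $\eta$.
Then move to one of $\eta^1, \ldots, \eta^n$, chosen with probability proportional to $\rho$.
\end{algorithm}

\begin{algorithm}[Metropolis sampler]
Propose a uniformly random two-spin flip $\sigma \to \tau$ within the sector, and accept with probability $\min\{1, \rho(\tau)/\rho(\sigma)\}$.
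Each proposal has probability $q$, where $1/q = k(n-k)$ for the XXZ model and $1/q = n(n-1)/2$ for the TFI model.
\end{algorithm}

Square-root rates are familiar from continuous-time VMC \cite{sabzevari} and locally balanced MCMC \cite{zanella}.
At stationarity, the square-root sampler makes at most $n(n-1)/2$ jumps per unit time on average.
Its Dirichlet form is
\begin{equation}
\mathcal{D}(f) = \frac{1}{2} \sum_{i<l} \sum_\sigma \psi(\sigma) \psi(\sigma^{il}) \big(f(\sigma^{il}) - f(\sigma)\big)^2 .
\end{equation}
The Metropolis sampler is the one used for the XXZ model in \cite{webber}.
For each sampler, the \emph{spectral gap} is the infimum of its Dirichlet form over functions with $\Var_\rho f = 1$, and the \emph{relaxation time} $\trel$ is the inverse of the gap.

\begin{theorem}\label{thm:main}
Let $0 \leq \beta \leq \infty$, and assume either
\begin{enumerate}
\item[(a)] $\psi \propto (\psi_\beta)^s$ for an XXZ model with all $|\Delta_{ij}| \leq 1$, where $0 < s \leq 1$, or
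\item[(b)] $\psi = \psi_\beta$ for a TFI model.
\end{enumerate}
Then every real function $f$ satisfies
\begin{equation}\label{eq:poincare}
\Var_\rho f \leq \tfrac{1}{2} \mathcal{D}(f),
\end{equation}
so the square-root sampler has spectral gap at least $2$.
Moreover, $\trel \leq n(n+2)/2$ for the heat-bath sampler and $\trel \leq (n+2)/q$ for the Metropolis sampler.
\end{theorem}
\begin{proof}
Combine Propositions \ref{prop:stable}--\ref{prop:gaps} below.
\end{proof}

Table \ref{tab:times} compares these bounds with the lower bounds of Section \ref{sec:sharp}.

\begin{table}[h!]
\centering
\begin{tabular}{l|l|l}
Sampler & Upper bound on every graph~ & Lower bound at $\Delta = 1$ \\
\hline
Square-root~ & $1/2$ & $1/2$ (every connected, balanced bipartite graph) \\
Heat-bath & $n(n+2)/2$ & $n(n+4)/24$ (complete bipartite graph) \\
Metropolis & $n^2(n+2)/4$ & $n(n+4)/24$ (complete bipartite graph)
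\end{tabular}
\caption{Relaxation times for XXZ ground states with $|\Delta| \leq 1$ and $k = n/2$.}
\label{tab:times}
\end{table}

\section{Relaxation time analysis}\label{sec:analysis}

In this section, we identify one structural property of each model, show that both properties imply the same variance inequality, and derive the three relaxation times from that inequality.

\subsection{Structure of the wavefunctions}

A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part.
We call a function $\mu \geq 0$ stable if it is supported on configurations with a fixed number of up spins and
\begin{equation}
p_\mu(z) = \sum_\sigma \mu(\sigma) \prod_{i : \sigma_i = 1} z_i
\end{equation}
is a stable polynomial.
After normalization, these functions are the homogeneous strongly Rayleigh measures of \cite{bbl}.
The next statement is a form of the Lee-Yang theorem of Asano and of Suzuki and Fisher \cite{asano,suzuki}, and the case $\Delta = -1$ appears in \cite{bbl}.

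\begin{proposition}\label{prop:stable}
For an XXZ model with all $|\Delta_{ij}| \leq 1$, the operator $e^{-\beta \mathcal{H}}$ maps stable functions to stable functions.
In particular, $\psi_\beta$ is stable for $0 \leq \beta \leq \infty$.
\end{proposition}
\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

The TFI wavefunctions have no fixed number of up spins, and we use a different property, called even-windability in \cite{mcquillan}.
Let $\mathcal{P}(D)$ be the collection of partitions of a set $D$ into pairs.
We call $\psi$ \emph{windable} if there are numbers $B(\sigma, M) \geq 0$ such that, for all $\sigma$ and all $D \subseteq \{1, \ldots, n\}$,
\begin{equation}\label{eq:windable}
\psi(\sigma) \psi(\sigma^D) = \sum_{M \in \mathcal{P}(D)} B(\sigma, M),
\qquad
B(\sigma^{il}, M) = B(\sigma, M) \quad \text{whenever } \{i,l\} \in M .
\end{equation}
Since $\mathcal{P}(D)$ is empty for odd $|D|$, a windable function is supported on one parity class.

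\begin{proposition}\label{prop:windable}
For a TFI model, $\psi_\beta$ is windable for $0 \leq \beta \leq \infty$.
\end{proposition}
\begin{proof}
See Appendix \ref{sec:proofs}, where we follow \cite{mcquillan}.
\end{proof}

\subsection{A variance inequality}

For independent spins, the Efron-Stein inequality bounds $\Var f$ by $\sum_i \E (f - F_i)^2$, where each $F_i$ is unchanged by flipping spin $i$.
Under a conservation law, spin $i$ can only flip together with a partner.
The following inequality allows arbitrary functions $F_i$ and charges for their variation under those joint flips.

\begin{proposition}\label{prop:key}
Assume that $\psi \propto \mu^s$ with $\mu$ stable and $0 < s \leq 1$, or that $\psi$ is windable.
Then all real functions $f, F_1, \ldots, F_n$ satisfy
\begin{equation}\label{eq:key}
\Var_\rho f \leq \sum_i \E_\rho (f - F_i)^2
+ \frac{1}{4} \sum_{i \neq l} \sum_\sigma \psi(\sigma) \psi(\sigma^{il}) \big(F_i(\sigma^{il}) - F_i(\sigma)\big)^2 .
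\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

\subsection{Relaxation times}

Taking $F_i = f$ in \eqref{eq:key} already shows that the square-root sampler has gap at least $1$.
Two other choices give the sharp constant and the discrete-time bounds.

\begin{proposition}\label{prop:gaps}
If $\psi$ is supported in a sector and satisfies \eqref{eq:key}, then all the conclusions of Theorem \ref{thm:main} hold.
\end{proposition}
\begin{proof}
For a configuration $\eta$ whose parity is opposite to that of the sector, let $\bar{f}(\eta)$ be the average of $f(\eta^1), \ldots, f(\eta^n)$ with weights $\psi(\eta^l)$.
Let $\tilde{f}(\eta)$ be the average with weights $\rho(\eta^l)$.
Set both to zero if all the weights vanish.

For the square-root sampler, take $F_i(\sigma) = \frac{1}{2}\big(f(\sigma) + \bar{f}(\sigma^i)\big)$.
Given $\sigma$ and $i<l$, write $x = f(\sigma^{il}) - f(\sigma)$ and $y = \bar{f}(\sigma^l) - \bar{f}(\sigma^i)$.
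From $\sigma$ to $\sigma^{il}$, the functions $F_i$ and $F_l$ change by $(x+y)/2$ and $(x-y)/2$.
Hence \eqref{eq:key} reads
\begin{equation}\label{eq:quarter}
\Var_\rho f \leq \tfrac{1}{4}\big(R + \mathcal{D}(f) + \mathcal{D}'\big),
\end{equation}
where
\begin{equation}
R = \sum_i \sum_\sigma \rho(\sigma) \big(f(\sigma) - \bar{f}(\sigma^i)\big)^2,
\qquad
\mathcal{D}' = \frac{1}{2} \sum_{i<l} \sum_\sigma \psi(\sigma) \psi(\sigma^{il})\, y^2 .
\end{equation}
Next, the pairwise formula for a weighted variance gives
\begin{align}
2 \mathcal{D}(f)
&= \sum_\eta \sum_{i<l} \psi(\eta^i) \psi(\eta^l) \big(f(\eta^i) - f(\eta^l)\big)^2
= \sum_\eta \sum_{i,l} \psi(\eta^i) \psi(\eta^l) \big(f(\eta^i) - \bar{f}(\eta)\big)^2 \nonumber \\
&= R + \frac{1}{2} \sum_{i<l} \sum_\sigma \psi(\sigma) \psi(\sigma^{il})
\sum_{\tau \in \{\sigma, \sigma^{il}\}} \sum_{\eta \in \{\sigma^i, \sigma^l\}} \big(f(\tau) - \bar{f}(\eta)\big)^2 .
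\end{align}
The four innermost squares add up to
\begin{equation}
x^2 + y^2 + \big(f(\sigma) + f(\sigma^{il}) - \bar{f}(\sigma^i) - \bar{f}(\sigma^l)\big)^2 .
\end{equation}
Thus $R + \mathcal{D}(f) + \mathcal{D}' \leq 2 \mathcal{D}(f)$, and \eqref{eq:quarter} implies \eqref{eq:poincare}.

The heat-bath sampler has Dirichlet form $\mathcal{B}/n$, where
\begin{equation}\label{eq:bath}
\mathcal{B} = \sum_i \sum_\sigma \rho(\sigma) \big(f(\sigma) - \tilde{f}(\sigma^i)\big)^2
= \sum_\eta \sum_{i<l} \frac{\rho(\eta^i) \rho(\eta^l)}{\sum_m \rho(\eta^m)} \big(f(\eta^i) - f(\eta^l)\big)^2
\end{equation}
and terms with zero denominator are omitted.
Take $F_i(\sigma) = \tilde{f}(\sigma^i)$ in \eqref{eq:key}.
Using $2\psi(\sigma)\psi(\sigma^{il}) \leq \rho(\sigma) + \rho(\sigma^{il})$ and the symmetry between $\sigma$ and $\sigma^{il}$, we obtain
\begin{equation}\label{eq:bathbound}
\Var_\rho f \leq \mathcal{B} + \frac{1}{4} \sum_\sigma \rho(\sigma) \sum_{i,l} \big(\tilde{f}(\sigma^l) - \tilde{f}(\sigma^i)\big)^2
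\leq \Big(1 + \frac{n}{2}\Big) \mathcal{B}.
\end{equation}
The last step uses $\sum_{i,l} (x_i - x_l)^2 \leq 2n \sum_i (x_i - c)^2$ with $c = f(\sigma)$.
This proves the heat-bath bound.

Lastly, each pair $\{\sigma, \sigma^{il}\}$ occurs for two values of $\eta$ in \eqref{eq:bath}, each time with a coefficient of at most $\min\{\rho(\sigma), \rho(\sigma^{il})\}$.
So $\mathcal{B}$ is at most $2/q$ times the Metropolis Dirichlet form, and \eqref{eq:bathbound} gives the Metropolis bound.
\end{proof}

\section{Sharpness and implications}\label{sec:sharp}

In this section, we show that the constant $2$ is attained and that the restriction $\Delta \leq 1$ is necessary.
We then return to the quantities estimated in VMC.

\subsection{The exact gap for Heisenberg antiferromagnets}

Consider a connected bipartite interaction graph with parts of equal size, and label the parts by $\epsilon_i = \pm 1$.
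The staggered magnetization is $u(\sigma) = \sum_i \epsilon_i \sigma_i$.

\begin{proposition}\label{prop:exact}
Let $\psi$ be the ground state of \eqref{eq:xxz} on such a graph, with $\Delta_{ij} = 1$, $h_i = 0$, and $k = n/2$.
Then the square-root sampler has spectral gap exactly $2$, and $u$ is a slowest mode.
\end{proposition}
\begin{proof}
Conjugation by $\prod_{\epsilon_i = -1} Z_i$ turns \eqref{eq:xxz} into the isotropic antiferromagnet, whose ground state has total spin zero by the Lieb-Mattis theorem \cite{lieb}.
Therefore $\sum_l \epsilon_l X_l \psi = 0$.
Evaluating this identity at $\sigma^i$ gives $\sum_{l \neq i} \epsilon_l \psi(\sigma^{il}) = -\epsilon_i \psi(\sigma)$.
For $\sigma$ in the sector, $\psi(\sigma^{il})$ vanishes unless $\sigma_l = -\sigma_i$.
Hence the generator $L$ of the sampler satisfies
\begin{equation}
\psi(\sigma)\, L u(\sigma)
= -2 \sum_{i \neq l} \epsilon_l \sigma_l \psi(\sigma^{il})
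= 2 \sum_i \sigma_i \sum_{l \neq i} \epsilon_l \psi(\sigma^{il})
= -2 \psi(\sigma) u(\sigma).
\end{equation}
So the gap is at most $2$, and Theorem \ref{thm:main} gives the reverse inequality.
\end{proof}

A two-spin flip changes $u$ by at most $4$, so both discrete-time samplers have $\trel \geq \Var_\rho(u)/8$.
On large even cubic tori, N\'eel order gives $\Var_\rho u \geq c n^2$ for a constant $c > 0$ \cite{kls}.
The heat-bath relaxation time on these lattices is therefore of exact order $n^2$.

\subsection{Limits of fast mixing}

\begin{proposition}\label{prop:slow}
Consider the ground state of \eqref{eq:xxz} on the complete bipartite graph with parts of size $N = n/2$, unit couplings, $\Delta_{ij} = \Delta$, $h_i = 0$, and $k = N$.
If $\Delta = 1$, then $\Var_\rho u = n(n+4)/3$.
If $\Delta > 1$, there is a constant $c > 0$ such that all three samplers have $\trel \geq e^{cn}$ for all large odd $N$.
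\end{proposition}
\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

For the TFI model, the choice of basis is essential.
In the basis of \cite{webber}, the ground-state density on a connected graph converges as $h \to 0$ to an equal mixture of the two aligned configurations.
The relaxation time of the single-flip Metropolis sampler then diverges, even at fixed $n$.
Parametrizing the wavefunction in the basis \eqref{eq:tfi} removes this bottleneck at every field strength.

\subsection{Implications for VMC}

First, the relaxation times bound the burn-in period.
Started at $\sigma$, the square-root and heat-bath samplers are within total variation distance $\frac{1}{2}\rho(\sigma)^{-1/2} e^{-t/\trel}$ of $\rho$ at time $t$.
The same holds for the lazy Metropolis sampler with $\trel$ doubled \cite{levin}.
For a ground state on a connected graph with smallest nonzero coupling $J_{\min}$, the eigenvalue equation shows that an allowed flip along an edge changes $\psi$ by a factor of at most $2 \lVert \mathcal{H} \rVert / J_{\min}$.
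Any two configurations of the sector are joined by at most $n^2$ such flips, as one sees by fixing the leaves of a spanning tree one at a time.
Hence
\begin{equation}
\log \frac{1}{\rho(\sigma)} \leq n \log 2 + 2 n^2 \log \frac{2 \lVert \mathcal{H} \rVert}{J_{\min}},
\end{equation}
and the samplers mix in polynomial time from every starting point.

Second, Theorem \ref{thm:main} makes the vanishing-variance principle of \cite{webber} explicit.
Let $E_L = \mathcal{H}\psi_\beta / \psi_\beta$ be the local energy, let $\mathcal{E}_\beta$ be its mean, and let $v_\beta^2$ be the asymptotic variance of its MCMC average.
If $t_\ast$ is the bound on $\trel$ from Theorem \ref{thm:main}, reversibility gives $v_\beta^2 \leq 2 t_\ast \Var_\rho E_L$.
Since $d\mathcal{E}_\beta / d\beta = -2 \Var_\rho E_L$, we find
\begin{equation}
\int_0^\infty v_\beta^2 \, d\beta \leq t_\ast \left(\mathcal{E}_0 - \lambda_0\right).
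\end{equation}
Thus the initial energy error controls the sampling variance along the entire imaginary-time path.

Third, Propositions \ref{prop:key} and \ref{prop:gaps} apply directly to several standard trial states.
Let $S$ denote the set of up spins, and let $U_S$ denote the corresponding rows of an $n \times k$ matrix $U$ of rank $k$.
The function $|\det U_S|^2$ is stable \cite{bbl}.
A weighted Vandermonde matrix gives $|\psi| \propto \prod_{i \in S} w_i \prod_{\{i,j\} \subseteq S} |\zeta_i - \zeta_j|^2$, which includes the Haldane-Shastry and planar Kalmeyer-Laughlin states \cite{haldane,kalmeyer}.
The bounds also cover the Gutzwiller-projected half-filled Fermi sea of a bipartite hopping matrix with arbitrary fluxes and no zero modes.
There $|\psi| \propto |\det U_S \det U_{S^c}|$, where $U$ holds the occupied orbitals.
The two factors have equal modulus because $[U, \operatorname{diag}(\epsilon) U]$ is unitary.

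Our results do not cover arbitrary neural wavefunctions, but they limit the bottlenecks of accurate ones.
Let $\rho'$ be a density on the sector within total variation distance $\delta$ of a density in Theorem \ref{thm:main}.
Replacing $\rho$ by $\rho'$ changes the stationary Metropolis flow out of a set $G$ by at most $2\delta$, and it changes $\rho(G)\rho(G^c)$ by at most $\delta$.
So the flow out of $G$ under $\rho'$ is at least
\begin{equation}
\frac{q}{n+2}\, \rho'(G) \rho'(G^c) - 3 \delta .
\end{equation}
For $|\Delta| \leq 1$, an exponentially narrow bottleneck between two regions of substantial probability must therefore come from error in the ansatz.

\section{Conclusion}\label{sec:conclusion}

This work has established fast sampling for the XXZ ground states with $|\Delta| \leq 1$ and, in the basis of the field, for all ferromagnetic TFI ground states.
One variance inequality gives a spectral gap of at least $2$ on every graph, identifies the gap exactly for balanced bipartite Heisenberg antiferromagnets, and yields polynomial bounds for the samplers used in practice.

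Two questions remain open.
First, stable and windable wavefunctions satisfy \eqref{eq:key} with identical constants, although the two proofs are different.
We conjecture that \eqref{eq:poincare} extends to the ground states, in each parity sector, of the XYZ interactions $-J^x XX - J^y YY - J^z ZZ$ with $J^x \geq \max\{|J^y|, |J^z|\}$.
Second, we have only located the worst-case Metropolis relaxation time between the orders $n^2$ and $n^3$.

\appendix

\section{Proofs}\label{sec:proofs}

We use three published facts about stable polynomials.
A polynomial is \emph{multi-affine} if it has degree at most one in each variable.
\begin{enumerate}
\item[(S1)] Elementary symmetric polynomials are stable.
Products, partial derivatives, positive rescalings of variables, and bounded-degree limits of stable polynomials are stable or zero \cite{cosw,bb}.
\item[(S2)] A nonzero quadratic form with nonnegative coefficients is stable if and only if its matrix has exactly one positive eigenvalue \cite[Thm.~5.3]{cosw}.
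\item[(S3)] Let $T$ be a linear operator on multi-affine polynomials in $z$.
If $T\big[\prod_i (z_i + w_i)\big]$ is stable in $(z,w)$, then $T$ maps stable polynomials to stable polynomials or zero \cite[Thm.~1.1]{bb}.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
For $t \geq 0$, the operator $e^{-t(\Delta Z_1 Z_2 - X_1 X_2 - Y_1 Y_2)}$ acts on generating polynomials, up to a positive factor, by
\begin{equation}
1 \mapsto a, \qquad z_1 \mapsto b z_1 + c z_2, \qquad z_2 \mapsto c z_1 + b z_2, \qquad z_1 z_2 \mapsto a z_1 z_2,
\end{equation}
where $a = e^{-2t\Delta}$, $b = \cosh 2t$, and $c = \sinh 2t$.
It sends $(z_1 + w_1)(z_2 + w_2)$ to
\begin{equation}
a (z_1 z_2 + w_1 w_2) + b (z_1 w_2 + z_2 w_1) + c (z_1 w_1 + z_2 w_2).
\end{equation}
The Hessian of this form has eigenvalues $a+b+c$, $a-b-c$, $b-a-c$, and $c-a-b$.
When $|\Delta| \leq 1$ we have $0 < b - c \leq a \leq b + c$, so only the first is positive.
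By (S1)--(S3), the operator preserves stability.
So does $e^{t Z_i}$ for real $t$, which rescales one variable.
These operators are invertible, entrywise nonnegative, and conserve $k$.
The Lie product formula and (S1) give the first claim.
The second follows because $p_{\mathbf{1}}$ is an elementary symmetric polynomial and $\psi_\infty$ is a nonzero limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:windable}]
Define a \emph{parity network} to be a finite graph with $n$ dangling edges, where every edge $e$ carries a spin and a weight function $w_e(\pm 1) \geq 0$.
Each vertex prescribes the product of its incident spins.
The value of the network at $\sigma$ is the sum of $\prod_e w_e$ over the valid assignments that equal $\sigma$ on the dangling edges.

A single vertex represents $\mathbf{1}$.
Applying $e^{t Z_i}$ changes the weight of one dangling edge.
To apply $e^{t X_i X_j}$ with $t \geq 0$, end dangling edges $i$ and $j$ at two new vertices with prescribed product $+1$.
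Give each new vertex a new dangling edge of weight one, and join the vertices by an edge with weights $w(1) = \cosh t$ and $w(-1) = \sinh t$.
By the Lie product formula, $\psi_\beta$ is a limit of normalized parity networks.
Windability passes to limits because \eqref{eq:windable} bounds the numbers $B$, so it suffices to treat a single network.

For every vertex and every even subset of its incident edges, fix a partition of that subset into pairs.
Two valid assignments disagree on an even number of edges at each vertex.
The fixed pairings split the disagreement edges into closed trails and trails joining dangling edges.
If the boundary values are $\sigma$ and $\sigma^D$, the latter trails define some $M \in \mathcal{P}(D)$.
Let $B(\sigma, M)$ be the total product weight of the pairs of assignments producing $\sigma$ and $M$.
Exchanging the two assignments along the trail from $i$ to $l$ preserves the vertex constraints, the disagreement set, and the product weight.
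This involution replaces $\sigma$ by $\sigma^{il}$, which proves \eqref{eq:windable}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}, stable case]
We first prove an inequality on a doubled set of sites and then specialize it.

\emph{Step 1: the doubled problem.}
Let $P$ be a strictly positive function on the $n$-element subsets of $\{1, \ldots, n\} \times \{-1,1\}$.
For an $(n-2)$-element subset $W$, let $A^W$ be the symmetric matrix indexed by the elements outside $W$, with zero diagonal and off-diagonal entries $P(W + e + e')$.
Here $+$ and $-$ denote insertion and removal of elements.
Assume that
\begin{equation}\label{eq:signature}
\text{every matrix } A^W \text{ has at most one positive eigenvalue.}
\end{equation}
Given $\sigma$, write $e_l = (l, \sigma_l)$, $\bar{e}_l = (l, -\sigma_l)$, and $V = \{e_1, \ldots, e_n\}$.
Define
\begin{equation}
\pi(\sigma) = P(V), \qquad
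w_{il}(\sigma) = P(V - e_i + \bar{e}_l) \quad (i \neq l), \qquad
w_{ii}(\sigma) = \pi(\sigma) + \pi(\sigma^i).
\end{equation}
Each $w_{il}$ is independent of $\sigma_i$ and $\sigma_l$.
With $\nabla_l g(\sigma) = g(\sigma^l) - g(\sigma)$, introduce the positive semidefinite forms
\begin{equation}
\langle g, g' \rangle_{il} = \sum_\sigma w_{il} \, \nabla_l g \, \nabla_l g',
\qquad
\langle g, g' \rangle_i = \sum_{l=1}^n \langle g, g' \rangle_{il} .
\end{equation}
The substitution $\sigma \to \sigma^l$ gives the summation by parts formula
\begin{equation}\label{eq:parts}
2 \sum_\sigma w_{il} \, g \, \nabla_l g' = - \langle g, g' \rangle_{il} .
\end{equation}
We claim that, whenever each $F_i$ is independent of $\sigma_i$,
\begin{equation}\label{eq:doubled}
\min_c \sum_\sigma \pi \, (f - c)^2 \leq \sum_i \sum_\sigma \pi \, (f - F_i)^2 + \frac{1}{8} \sum_{i \neq l} \langle F_i, F_i \rangle_{il} .
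\end{equation}

\emph{Step 2: the minimizer.}
Minimize the right side of \eqref{eq:doubled} over $f$ and the $F_i$, subject to $\sum \pi f = 0$ and $\sum \pi f^2 = 1$.
The minimum $\kappa$ is attained because $\pi > 0$.
Both sides of \eqref{eq:doubled} are quadratic and unchanged by adding a common constant to all the functions, so we must show that $\kappa \geq 1$.
Write $d_i = f - F_i$ at the minimizer.
The stationarity conditions in $f$ and $F_i$ are
\begin{gather}
\sum_i d_i = \kappa f, \label{eq:eigen} \\
2 \pi(\sigma) d_i(\sigma) + 2 \pi(\sigma^i) d_i(\sigma^i) + \sum_{l \neq i} w_{il}(\sigma) \nabla_l F_i(\sigma) = 0. \label{eq:balance}
\end{gather}

\emph{Step 3: a pointwise inequality.}
Fix $i \neq j$, and abbreviate $d = d_i$ and $F = F_i$.
For each $\sigma$, let $A = A^W$ with $W = V - e_i - e_j$, and define a vector $a$ by
\begin{equation}
a(e_i) = 2 d(\sigma), \qquad a(\bar{e}_i) = 2 d(\sigma^i), \qquad a(e_j) = 0, \qquad a(\bar{e}_l) = \nabla_l F(\sigma) \quad (l \neq i).
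\end{equation}
Let $b$ be the coordinate vector of $e_j$.
Then $b^T A b = 0$ and $Ab \neq 0$, while \eqref{eq:balance} says precisely that $b^T A a = 0$.
It follows that
\begin{equation}\label{eq:pointwise}
a^T A a \leq 0 .
\end{equation}
Indeed, if $a^T A a > 0$, then \eqref{eq:signature} makes $A$ negative semidefinite on the hyperplane $\{x : x^T A a = 0\}$.
The null vector $b$ lies in this hyperplane, so it is $A$-orthogonal to the whole hyperplane as well as to $a$.
This contradicts $Ab \neq 0$.

\emph{Step 4: summation by parts.}
Expand $\frac{1}{2} a^T A a$ over unordered pairs of indices and sum over $\sigma$.
In the following list, $l$ and $m$ range over the sites other than $i$ and $j$.
The terms containing $e_i$ and $\bar{e}_i$ have been combined using $\sigma \to \sigma^i$, which leaves $F$ unchanged.
\begin{align}
\{e_i, \bar{e}_i\} &: & T_1 &= 4 \sum_\sigma w_{ji}(\sigma) \, d(\sigma) \, d(\sigma^i), \\
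\{e_i, \bar{e}_l\}, \{\bar{e}_i, \bar{e}_l\} &: & T_2 &= 4 \sum_l \sum_\sigma w_{jl}(\sigma) \, d(\sigma) \nabla_l F(\sigma), \\
\{e_i, \bar{e}_j\}, \{\bar{e}_i, \bar{e}_j\} &: & T_3 &= 4 \sum_\sigma \pi(\sigma^j) \, d(\sigma) \nabla_j F(\sigma), \\
\{\bar{e}_j, \bar{e}_l\} &: & T_4 &= \sum_l \sum_\sigma w_{il}(\sigma^j) \nabla_j F(\sigma) \nabla_l F(\sigma), \\
\{\bar{e}_l, \bar{e}_m\} &: & T_5 &= \sum_{l<m} \sum_\sigma P(W + \bar{e}_l + \bar{e}_m) \nabla_l F(\sigma) \nabla_m F(\sigma).
\end{align}
By \eqref{eq:pointwise}, $T_1 + \cdots + T_5 \leq 0$.

The inequality $4xy \geq -(x-y)^2$ gives $T_1 \geq -\langle d, d \rangle_{ji}$.
Formula \eqref{eq:parts} gives $T_2 = -2 \sum_{l \neq i,j} \langle d, F \rangle_{jl}$.
In $T_5$, the weight is independent of $\sigma_l$ and $\sigma_m$, and the sum of $\nabla_l F \, \nabla_m F$ over these two spins equals $(\nabla_l \nabla_m F)^2$.
Hence $T_5 \geq 0$.

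For the remaining terms, substitute $\sigma \to \sigma^j$ to get
\begin{equation}
T_3 + T_4 = - \sum_\sigma \nabla_j F(\sigma) \Big[ 4 \pi(\sigma) d(\sigma^j) + \sum_{l \neq i,j} w_{il}(\sigma) \nabla_l F(\sigma^j) \Big].
\end{equation}
Multiplying \eqref{eq:balance} by $\nabla_j F(\sigma)$ and summing gives
\begin{equation}
0 = \langle F, F \rangle_{ij} + \sum_\sigma \nabla_j F(\sigma) \Big[ 4 \pi(\sigma) d(\sigma) + \sum_{l \neq i,j} w_{il}(\sigma) \nabla_l F(\sigma) \Big].
\end{equation}
We add these identities and use $\nabla_j \nabla_l = \nabla_l \nabla_j$ together with \eqref{eq:parts}:
\begin{align}
T_3 + T_4
&= \langle F, F \rangle_{ij} - 4 \sum_\sigma \pi \, \nabla_j d \, \nabla_j F - \sum_{l \neq i,j} \sum_\sigma w_{il} \, \nabla_j F \, \nabla_l \nabla_j F \nonumber \\
&= \langle F, F \rangle_{ij} - 2 \langle d, F \rangle_{jj} + \frac{1}{2} \sum_{l \neq i,j} \langle \nabla_j F, \nabla_j F \rangle_{il} .
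\end{align}
The last sum is nonnegative, and $\langle d, F \rangle_{ji} = 0$ because $\nabla_i F = 0$.
Collecting the five terms, we obtain
\begin{equation}\label{eq:bochner}
\langle F_i, F_i \rangle_{ij} \leq \langle d_i, d_i \rangle_{ji} + 2 \langle d_i, F_i \rangle_j .
\end{equation}

\emph{Step 5: summation over sites.}
Since $F_i = f - d_i$, we have $\langle d_i, F_i \rangle_j \leq \langle d_i, f \rangle_j - \langle d_i, d_i \rangle_{ji}$.
Also $\nabla_i d_i = \nabla_i f$, so \eqref{eq:bochner} yields
\begin{equation}\label{eq:offdiag}
2 \langle d_i, f \rangle_j \geq \langle f, f \rangle_{ji} + \langle F_i, F_i \rangle_{ij}, \qquad i \neq j .
\end{equation}
For $i = j$, expanding $\langle f - d_j, f - d_j \rangle_j$ gives
\begin{equation}\label{eq:diag}
2 \langle d_j, f \rangle_j
= \langle f, f \rangle_j + \langle d_j, d_j \rangle_j - \langle F_j, F_j \rangle_j
\geq \langle f, f \rangle_j + \langle f, f \rangle_{jj} - \langle F_j, F_j \rangle_j .
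\end{equation}
Sum \eqref{eq:offdiag} over $i \neq j$ and \eqref{eq:diag} over $j$.
The $F$ terms cancel, because $\sum_{j \neq i} \langle F_i, F_i \rangle_{ij} = \langle F_i, F_i \rangle_i$.
By \eqref{eq:eigen}, what remains is
\begin{equation}
2 \kappa \sum_j \langle f, f \rangle_j \geq 2 \sum_j \langle f, f \rangle_j .
\end{equation}
The sum is positive since $f$ is nonconstant.
Thus $\kappa \geq 1$, which proves \eqref{eq:doubled}.

\emph{Step 6: powers of stable functions.}
Identify subsets of the doubled set with configurations of $2n$ spins.
Let $P_0$ be a stable function on the $n$-element subsets, possibly with zeros.
We show that \eqref{eq:doubled} holds for $P = P_0^s$.

Apply $e^{-t \mathcal{H}'}$ to $P_0$, where $\mathcal{H}'$ is the XXZ model with $\Delta = 0$ on the complete graph of $2n$ sites.
For $t > 0$, the result $P_t$ is strictly positive, and it is stable by Proposition \ref{prop:stable}.
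Differentiating its generating polynomial in the variables of $W$ leaves a quadratic form with Hessian $A^W$.
So $P_t$ satisfies \eqref{eq:signature} by (S1) and (S2).

Condition \eqref{eq:signature} is preserved by the power $s$, as is known from \cite{alov,bh}.
To see this, write $A = A^W$, let $o$ be the all-ones vector, and set $v = Ao/\sqrt{o^T A o}$.
The signature of $A$ implies that $v v^T - A$ is positive semidefinite.
Hence $A_{ee'} = v_e v_{e'} (1 - C_{ee'})$, where $C$ is positive semidefinite with unit diagonal.
On $[-1,1]$ we have $(1-x)^s = 1 - \sum_{r \geq 1} c_r x^r$ with summable $c_r \geq 0$.
By the Schur product theorem, the matrix with entries $(A_{ee'})^s$ is a rank-one matrix minus a positive semidefinite matrix.
Therefore \eqref{eq:doubled} holds for $P_t^s$, and we let $t \to 0$.

\emph{Step 7: specialization.}
The polynomial $p_\mu^\ast(y) = y_1 \cdots y_n \, p_\mu(1/y_1, \ldots, 1/y_n)$ is stable, since $p_\mu$ is homogeneous and $y \mapsto -1/y$ preserves the upper half-plane.
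Let $P_0$ be the coefficient function of $p_\mu(x) p_\mu^\ast(y)$, where $x_l$ and $y_l$ stand for $(l,1)$ and $(l,-1)$.
Scale $\mu$ so that $\psi = \mu^s$, and identify configurations with their sets of up spins.
For $P = P_0^s$ and $i \neq l$, we find
\begin{equation}
\pi = \rho, \qquad w_{il}(\sigma) = \psi(S + i) \, \psi(S + l),
\end{equation}
where $S$ is the set of up spins of $\sigma$ outside $\{i,l\}$.

The configurations $\sigma$ and $\sigma^i$ never both lie in the sector.
We may therefore redefine $F_i$ outside the sector to make it independent of $\sigma_i$, without affecting \eqref{eq:key}.
Then $(\nabla_l F_i)^2 = \big(F_i(S+l) - F_i(S+i)\big)^2$.
Each set $S$ of size $k-1$ contributes four equal terms to $\langle F_i, F_i \rangle_{il}$ and two equal terms to the corresponding sum in \eqref{eq:key}.
Hence \eqref{eq:doubled} is exactly \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}, windable case]
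Give probability $B(\sigma, M) B(\sigma, M')$ to each tuple $(\sigma, D, M, M')$ with $M, M' \in \mathcal{P}(D)$.
By \eqref{eq:windable}, this is a probability distribution under which $\sigma$ and $\sigma^D$ are independent samples of $\rho$.
The pairings $M$ and $M'$ split $D$ into alternating cycles, where a common pair counts as a cycle of length two.
Flipping $\sigma$ on any cycle preserves the probability.

We use Enflo's inequality \cite{enflo}: for a function $g$ of a uniform point $x \in \{-1,1\}^r$,
\begin{equation}
\E \big(g(x) - g(-x)\big)^2 = 4 \sum_{|I| \text{ odd}} \hat{g}(I)^2 \leq 4 \sum_I |I| \, \hat{g}(I)^2 = \sum_{a=1}^r \E \big(g(x) - g(x^a)\big)^2,
\end{equation}
where $\hat{g}(I)$ are the Fourier coefficients.
Applying it on each orbit of the cycle flips gives
\begin{equation}\label{eq:cycles}
2 \Var_\rho f = \E \big(f(\sigma) - f(\sigma^D)\big)^2 \leq \E \sum_{\text{cycles } C} \big(f(\sigma) - f(\sigma^C)\big)^2 .
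\end{equation}

Fix a tuple of positive probability, a cycle $C$, and a site $i \in C$.
List the cycle as $i = v_0, v_1, \ldots, v_{|C|-1}$, starting with the pair $\{v_0, v_1\} \in M$.
Set $\tau_0 = \sigma$, and obtain $\tau_t$ from $\tau_{t-1}$ by flipping $i$ and $v_t$.
For odd $t$, the configuration $\tau_t$ differs from $\sigma$ on $\{v_0, \ldots, v_t\}$, a union of pairs of $M$.
For even $t$, it differs on $\{v_1, \ldots, v_t\}$, a union of pairs of $M'$.
The path ends at $\tau_{|C|-1} = \sigma^C$.

Let $d_i = f - F_i$, and let $r_i(\sigma)$ be the $\rho$-probability that spin $i$ equals $-\sigma_i$.
The numbers $r_i(\sigma)$ and $r_i(\sigma^C)$ are positive and add up to one.
Telescoping along the path and applying the Cauchy-Schwarz inequality, we obtain
\begin{equation}\label{eq:path}
\frac{\big(f(\sigma) - f(\sigma^C)\big)^2}{|C|}
\leq \frac{d_i(\sigma)^2}{r_i(\sigma)} + \frac{d_i(\sigma^C)^2}{r_i(\sigma^C)} + \sum_{t=1}^{|C|-1} \big(F_i(\tau_t) - F_i(\tau_{t-1})\big)^2 .
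\end{equation}
Now sum over $i \in C$ and over the cycles, and take expectations.
The left side becomes the right side of \eqref{eq:cycles}.
Given $\sigma$, the event $i \in D$ has probability $r_i(\sigma)$, so the first term contributes at most $\sum_i \E_\rho d_i^2$.
The second contributes the same amount as the first, by invariance under cycle flips.

For the third term, fix $M$, $M'$, $i$, and $l = v_t$.
Let $\xi$ be whichever of $\tau_{t-1}$ and $\tau_t$ has odd index, so that the other is $\xi^{il}$.
The map $\sigma \mapsto \xi$ is a bijection, and \eqref{eq:windable} gives
\begin{equation}
B(\sigma, M) B(\sigma, M') = B(\xi, M) B(\xi^{il}, M').
\end{equation}
We drop the requirement that $i$ and $l$ lie on the same cycle and sum over $M, M' \in \mathcal{P}(D)$.
The third term then contributes at most
\begin{equation}
\sum_{i \neq l} \sum_\xi \psi(\xi) \psi(\xi^{il}) \big(F_i(\xi^{il}) - F_i(\xi)\big)^2
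\sum_{D \supseteq \{i,l\}} \psi(\xi^D) \, \psi\big(\xi^{D \setminus \{i,l\}}\big).
\end{equation}
All configurations in the innermost sum are distinct, so that sum is at most $1/2$ by the inequality $2xy \leq x^2 + y^2$.
Substituting the three contributions into \eqref{eq:cycles} and dividing by two proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
The ground state is unique and positive, so it depends only on the number $m$ of up spins in the first part.
Let $\phi_m > 0$ be the square root of the probability of the value $m$.
Exchanging the parts shows that $\phi_m = \phi_{N-m}$.
In the normalized symmetric basis, $\mathcal{H}$ has diagonal entries $-\Delta (2m-N)^2$ and entries $-2 t_m$ between $m$ and $m+1$, where $t_m = (m+1)(N-m)$.
Since $2(t_m + t_{m-1}) = N^2 + 2N - (2m-N)^2$, the eigenvalue equation becomes
\begin{equation}\label{eq:recursion}
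2 t_m (\phi_{m+1} - \phi_m) - 2 t_{m-1} (\phi_m - \phi_{m-1})
= \big[ -\lambda_0 - N^2 - 2N - (\Delta - 1)(2m - N)^2 \big] \phi_m .
\end{equation}
When $\Delta = 1$, the constant vector is a positive eigenvector and hence the ground state.
Then $m$ is uniform on $\{0, \ldots, N\}$, and $u = 2(2m - N)$ has variance $4N(N+2)/3 = n(n+4)/3$.

When $\Delta > 1$, the trial configuration $m = 0$ shows that $\lambda_0 \leq -\Delta N^2$.
The bracket in \eqref{eq:recursion} is therefore at least $(\Delta - 1) N^2 / 2$, provided that $|2m - N| \leq N/2$ and $N \geq 8/(\Delta - 1)$.
For odd $N$ and $m_0 = (N+1)/2$, we have $\phi_{m_0} = \phi_{m_0 - 1}$.
Since $t_m \leq N^2$, induction in \eqref{eq:recursion} gives
\begin{equation}
\phi_{m+1} \geq \Big(1 + \frac{\Delta - 1}{4}\Big) \phi_m, \qquad m_0 \leq m \leq \frac{3N}{4}.
\end{equation}
Thus $\phi_{m_0}$ is exponentially small in $N$.
The indicator of $\{m \geq m_0\}$ has variance $1/4$, and each move changes $m$ by at most one.
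Its Dirichlet form equals $t_{m_0 - 1} \phi_{m_0}^2$ for the square-root sampler and is at most $\phi_{m_0}^2$ for the other two samplers.
All three spectral gaps are therefore exponentially small.
\end{proof}

\begin{thebibliography}{99}

\bibitem{becca} F. Becca and S. Sorella, \emph{Quantum Monte Carlo Approaches for Correlated Systems} (Cambridge University Press, 2017).

\bibitem{carleo} G. Carleo and M. Troyer, Solving the quantum many-body problem with artificial neural networks, Science \textbf{355}, 602 (2017).

\bibitem{abrahamsen} N. Abrahamsen, Z. Ding, G. Goldshlager, and L. Lin, Convergence of variational Monte Carlo simulation and scale-invariant pre-training, J. Comput. Phys. \textbf{513}, 113140 (2024).

\bibitem{li} T. Li, F. Chen, H. Chen, and Z. Wen, Convergence analysis of stochastic gradient descent with MCMC estimators, arXiv:2303.10599.

\bibitem{webber} R. J. Webber and M. Lindsey, Rayleigh-Gauss-Newton optimization with enhanced sampling for variational Monte Carlo, arXiv:2106.10558.

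\bibitem{bgl} S. Bravyi, D. Gosset, and Y. Liu, How to simulate quantum measurement without computing marginals, Phys. Rev. Lett. \textbf{128}, 220503 (2022).

\bibitem{bcgl} S. Bravyi, G. Carleo, D. Gosset, and Y. Liu, A rapidly mixing Markov chain from any gapped quantum many-body system, Quantum \textbf{7}, 1173 (2023).

\bibitem{rayudu} C. Rayudu and J. Takahashi, Spectral gap of Lee-Yang Hamiltonians, arXiv:2607.10765.

\bibitem{bglw} S. Bravyi, D. Gosset, Y. Liu, and B. Wong, Efficient quantum algorithm for Heisenberg spin systems, arXiv:2607.14401.

\bibitem{bravyigosset} S. Bravyi and D. Gosset, Polynomial-time classical simulation of quantum ferromagnets, Phys. Rev. Lett. \textbf{119}, 100503 (2017).

\bibitem{aor} N. Anari, S. Oveis Gharan, and A. Rezaei, Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes, in \emph{Conference on Learning Theory} (2016).

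\bibitem{alov} N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant, Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid, arXiv:1811.01816.

\bibitem{openai} OpenAI, Approximate counting of common bases of two matroids, preprint, github.com/openai/math (2026).

\bibitem{chenliu} X. Chen and K. Liu, An FPRAS for counting common bases of two matroids, arXiv:2610.06724.

\bibitem{jsv} M. Jerrum, A. Sinclair, and E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, J. ACM \textbf{51}, 671 (2004).

\bibitem{boudou} A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity, J. Funct. Anal. \textbf{232}, 222 (2006).

\bibitem{js} M. Jerrum and A. Sinclair, Approximating the permanent, SIAM J. Comput. \textbf{18}, 1149 (1989).

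\bibitem{mcquillan} C. McQuillan, Approximating Holant problems by winding, arXiv:1301.2880.

\bibitem{sabzevari} I. Sabzevari and S. Sharma, Improved speed and scaling in orbital space variational Monte Carlo, J. Chem. Theory Comput. \textbf{14}, 6276 (2018).

\bibitem{zanella} G. Zanella, Informed proposals for local MCMC in discrete spaces, J. Am. Stat. Assoc. \textbf{115}, 852 (2020).

\bibitem{bbl} J. Borcea, P. Br\"and\'en, and T. M. Liggett, Negative dependence and the geometry of polynomials, J. Amer. Math. Soc. \textbf{22}, 521 (2009).

\bibitem{asano} T. Asano, Theorems on the partition functions of the Heisenberg ferromagnets, J. Phys. Soc. Jpn. \textbf{29}, 350 (1970).

\bibitem{suzuki} M. Suzuki and M. E. Fisher, Zeros of the partition function for the Heisenberg, ferroelectric, and general Ising models, J. Math. Phys. \textbf{12}, 235 (1971).

\bibitem{lieb} E. Lieb and D. Mattis, Ordering energy levels of interacting spin systems, J. Math. Phys. \textbf{3}, 749 (1962).

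\bibitem{kls} T. Kennedy, E. H. Lieb, and B. S. Shastry, Existence of N\'eel order in some spin-$1/2$ Heisenberg antiferromagnets, J. Stat. Phys. \textbf{53}, 1019 (1988).

\bibitem{levin} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. (American Mathematical Society, 2017).

\bibitem{haldane} F. D. M. Haldane, Phys. Rev. Lett. \textbf{60}, 635 (1988); B. S. Shastry, Phys. Rev. Lett. \textbf{60}, 639 (1988).

\bibitem{kalmeyer} V. Kalmeyer and R. B. Laughlin, Equivalence of the resonating-valence-bond and fractional quantum Hall states, Phys. Rev. Lett. \textbf{59}, 2095 (1987).

\bibitem{cosw} Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner, Homogeneous multivariate polynomials with the half-plane property, Adv. Appl. Math. \textbf{32}, 88 (2004).

\bibitem{bb} J. Borcea and P. Br\"and\'en, The Lee-Yang and P\'olya-Schur programs. I. Linear operators preserving stability, Invent. Math. \textbf{177}, 541 (2009).

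\bibitem{bh} P. Br\"and\'en and J. Huh, Lorentzian polynomials, Ann. of Math. \textbf{192}, 821 (2020).

\bibitem{enflo} P. Enflo, On the nonexistence of uniform homeomorphisms between $L_p$-spaces, Ark. Mat. \textbf{8}, 103 (1969).

\end{thebibliography}

\end{document}
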